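# A Min-Cut Formula for the Memory Capacity of Deep Feedforward Neural Networks with Vector Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many samples with vector-valued targets a deep feedforward neural network can memorize. A layer-by-layer local analysis gives the exact generic rank of the network's Jacobian, for every depth, every sequence of widths, and every sample size. The result holds for the tanh, sigmoid, sine, softplus, and GELU activation functions. It yields a closed-form threshold $N^*$, which is a minimum over the narrow layers of the network and can be far below the parameter count. A set of targets of positive measure can be memorized, and the neural tangent kernel is generically nonsingular, if and only if there are at most $N^*$ samples. For sine networks, $N^*$ is also the exact threshold for memorizing almost all targets. For the other activation functions, we prove this to leading order when wide layers hold most of the weights.

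## I. Introduction

The number of samples that a neural network can fit exactly, called its memory capacity, has been studied since the work of Cover [1] and Baum [2]. It marks the point at which a model becomes overparameterized. The usual estimate is the number of parameters divided by the number of outputs. However, many networks have hidden layers that are narrower than their output, or not much wider. For general deep architectures, the known upper and lower bounds [3] differ by an unbounded factor.

In this paper, we approach the problem through the rank of the network's Jacobian, taking a layerwise, low-rank view as in Shisher, Ornee, and Sun [4]. They showed that a layer acts locally as a low-rank factorization of a matrix of Bayes actions, and that the analysis can be repeated from one layer to the next. Their optimal features are attainable when the earlier layers are expressive enough. We show that, locally, there are only two possibilities: either the earlier layers act as if their features were free, or none of their degrees of freedom is lost. Our contributions are as follows:

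- We derive the generic rank of the Jacobian of every fully connected architecture (Theorem 1). This gives the exact number $N^*$ of samples that can be memorized with positive probability (Theorem 2), and the exact condition for a nonsingular neural tangent kernel (Corollary 1).
- We pass from positive probability to probability one. The capacity of a sine network is exactly $N^*$ (Theorem 3). For tanh, sigmoid, softplus, and GELU, the same min-cut formula holds with an explicit correction (Theorem 4).

### A. Related Work

Memorization by threshold, ReLU, and sigmoid networks was studied in, e.g., [2], [5]–[8]. The closest results are those of [3] and [9]. For one hidden layer and a scalar output, Madden and Thrampoulidis [9] computed the generic rank of the Jacobian with respect to the first-layer weights. They determined the capacity up to a factor of about two and proposed extending the approach to deeper models. Madden [3] treated deep networks with vector outputs. His upper bound is the parameter count, and his lower bound uses only the last two hidden layers. These two papers allow more general activation functions than we do.

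For random data and scalar outputs, the smallest eigenvalue of the neural tangent kernel was bounded in [10], [11], under overparameterization by logarithmic factors. Rank formulas are known for linear networks [12], [13]. Narrow layers are also known to limit the number of functions computed by threshold networks [14] and the dimension of polynomial networks [15]. For tanh, the large-sample case of Theorem 1 is a local form of Fefferman's identifiability theorem [16].

Our proofs borrow three further ideas. Step 4 of Appendix B adapts Ax's proof of the Ax–Schanuel theorem [17]. Appendix F obtains monomials from finite differences, as in [18], and uses neurons as registers, as in [19].

## II. Model and Problem

### A. Deep Feedforward Neural Network Model

Consider a network with input dimension $k_0=d$, hidden widths $k_1,\dots,k_m$ with $m\ge1$, and output dimension $k_{m+1}=n$. The inputs $\mathbf x_1,\dots,\mathbf x_N$ are the rows of $\mathbf X=\mathbf F^{(0)}\in\mathbb R^{N\times d}$. The pre-activations and features of layer $i$ are

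$$\mathbf Z^{(i)}=\mathbf F^{(i-1)}\mathbf W^{(i)}+\mathbf 1\mathbf b^{(i)\mathrm T},\qquad \mathbf F^{(i)}=h(\mathbf Z^{(i)}),\tag{1}$$

where the real-analytic function $h:\mathbb R\to\mathbb R$ acts entrywise. The output is $\mathbf Z^{(m+1)}\in\mathbb R^{N\times n}$. The vector $\theta$ collects all weights and biases. The number of parameters after layer $i$ is

$$P_i=\sum_{j=i}^{m}k_{j+1}(k_j+1),$$

so $P_0$ is the total and $P_{m+1}=0$. We write $t_+=\max\{t,0\}$ and use $\circ$ for the entrywise product.

### B. Memorization Problem

In a supervised learning problem, the empirical risk is smallest when the network outputs a Bayes action at every input [4]. Let the rows of the *target* $\mathbf A\in\mathbb R^{N\times n}$ be the output values that produce these actions. We say that $(\mathbf X,\mathbf A)$ can be *memorized* if $\mathbf Z^{(m+1)}=\mathbf A$ for some $\theta$.

**Definition 1.** The *local capacity* $C_{\rm loc}$ is the largest $N$ for which the pairs $(\mathbf X,\mathbf A)$ that can be memorized have positive Lebesgue measure. The *capacity* $C$ is the largest $N$ for which almost every pair can be memorized.

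Clearly $C\le C_{\rm loc}$.

### C. Problem Reformulation

Let $R_i$ be the maximum, over $(\mathbf X,\theta)$, of the rank of the Jacobian of $\theta\mapsto\mathbf Z^{(i)}$, and put $R_0=0$. By analyticity, the maximum is attained almost everywhere.

If $R_{m+1}<Nn$, Sard's theorem shows that the attainable targets have measure zero for every $\mathbf X$. If $R_{m+1}=Nn$, they contain an open set for almost every $\mathbf X$. Hence $C_{\rm loc}$ is the largest $N$ with $R_{m+1}=Nn$.

## III. Main Results: Memory Capacity of Deep Feedforward Neural Networks

### A. Local Geometric Analysis of One Layer

Call real numbers $z_1,\dots,z_r$ *incommensurable* if they are linearly independent over $\mathbb Q$ and so are their squares.

**Assumption 1.** The function $h$ is non-constant and has one of the following properties.

(a) It is odd, and $h(z)=\rho(e^{cz})$ for a rational function $\rho$ and a complex number $c\ne0$.

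(b) For all incommensurable $z_1,\dots,z_r$, the $2r+1$ functions $t$, $h(z_et)$, $h'(z_et)$ of $t$ are algebraically independent over $\mathbb C$.

**Lemma 1.** The functions $\tanh$ and $\sin$ satisfy (a). The softplus function $\log(1+e^z)$ and the GELU function $z\Phi(z)$ satisfy (b), where $\Phi$ is the standard normal distribution function.

*Proof.* See Appendix A.

The sigmoid is $(1+\tanh(z/2))/2$. An invertible linear change of $\theta$ therefore turns a sigmoid network into a tanh network, and all results for tanh carry over.

Fix a hidden layer $i$. Write $k=k_i$, $k'=k_{i+1}$, $\mathbf Z=\mathbf Z^{(i)}$, $\mathbf F=h(\mathbf Z)$, $\mathbf D=h'(\mathbf Z)$, and $(\mathbf W,\mathbf b)=(\mathbf W^{(i+1)},\mathbf b^{(i+1)})$. Let $\mathcal S$ be the span of the partial derivatives of $\mathbf Z$ with respect to $\theta$.

A first-order change $\mathbf V\in\mathcal S$ of $\mathbf Z$ moves $\mathbf Z^{(i+1)}$ by $(\mathbf D\circ\mathbf V)\mathbf W$. Changes of $(\mathbf W,\mathbf b)$ move it through the space $\mathcal C$ of $N\times k'$ matrices whose columns lie in the column space of $[\mathbf 1,\mathbf F]$. Define

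$$\mathcal K=\{\mathbf V\in\mathbb R^{N\times k}:(\mathbf D\circ\mathbf V)\mathbf W\in\mathcal C\}.\tag{2}$$

These are the changes of $\mathbf Z$ whose effect the next layer could have produced by itself.

**Lemma 2.** If Assumption 1 holds, then for almost every $(\mathbf X,\theta)$ the matrix $[\mathbf 1,\mathbf F]$ has rank $\min\{N,k+1\}$, and

$$\mathcal S\cap\mathcal K=\{\mathbf 0\}\qquad\text{or}\qquad\mathcal S+\mathcal K=\mathbb R^{N\times k}.\tag{3}$$

*Proof.* See Appendix B.

If $\mathbf F$ were free, as in [4, Theorem 3], then $\mathbf Z^{(i+1)}$ would range over all matrices of rank at most $k_i$ after centering. That set has dimension

$$\delta_i=Nk_{i+1}-(k_{i+1}-k_i)_+(N-k_i-1)_+ .\tag{4}$$

**Theorem 1.** If Assumption 1 holds, then for $i=0,\dots,m$,

$$R_{i+1}=\min\{R_i+k_{i+1}(k_i+1),\ \delta_i\}.\tag{5}$$

Consequently,

$$R_{m+1}=\min\Big\{P_0,\ \min_{0\le i\le m}(\delta_i+P_{i+1})\Big\}.\tag{6}$$

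*Proof.* See Appendix C.

By Theorem 1, each parameter adds one dimension until a set of low-rank matrices is filled. There is no other source of redundancy.

### B. Local Geometric Analysis of the Whole Network

A hidden layer is a *bottleneck* if it is strictly narrower than every later layer, including the output layer. Let $\mathcal B$ be the set of bottlenecks, and define

$$N^*=\left\lfloor\min\left\{\frac{P_0}{n},\ \min_{i\in\mathcal B}\frac{P_i-k_i(k_i+1)}{n-k_i}\right\}\right\rfloor.\tag{7}$$

**Theorem 2.** If Assumption 1 holds, then $R_{m+1}=Nn$ if and only if $N\le N^*$. Hence $C_{\rm loc}=N^*$.

*Proof.* See Appendix D.

Formula (7) has a simple reading. A bottleneck passes $k_i$ of the $n$ numbers needed for each sample. The other $n-k_i$ must be stored in the $P_i$ later parameters. Of these, $k_i(k_i+1)$ only perform an affine change of the features.

**Corollary 1.** Suppose that Assumption 1 holds and that $(\mathbf X,\theta)$ is random with a density. Let $\mathbf J$ be the Jacobian of the output with respect to $\theta$. Almost surely, the neural tangent kernel matrix $\mathbf J\mathbf J^{\mathrm T}$ and the Gauss–Newton matrix $\mathbf J^{\mathrm T}\mathbf J$ have the rank given by (6). In particular, $\mathbf J\mathbf J^{\mathrm T}$ is positive definite if and only if $N\le N^*$.

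### C. Memorizing Almost All Targets

**Theorem 3.** If $h=\sin$, then $C=N^*$ for every architecture.

*Proof.* See Appendix E.

This identity cannot hold for all activation functions. A tanh network with $k_0=\dots=k_{m+1}=1$ is monotone, so $C=2$ while $N^*=2m+2$. The next theorem shows that the gap is of lower order when there are enough wide layers. Define

$$Q_i=\sum_{j=i}^{m}(k_j-6n)_+(k_{j+1}-6n)_+ .$$

**Theorem 4.** Let $h$ be tanh, sigmoid, softplus, or GELU, and let every hidden width be at least 2. Then

$$\left\lfloor\min\left\{\frac{Q_0}{n},\ \min_{i\in\mathcal B}\frac{Q_i}{n-k_i}\right\}\right\rfloor\le C\le N^*.\tag{8}$$

*Proof.* See Appendix F.

For nonnegative numbers, $ab-(a-t)_+(b-t)_+\le t(a+b)$. Hence $P_i-Q_i\le13n\sum_{j\ge i}k_j$, and (8) gives

$$\lfloor(1-\epsilon)N^*\rfloor\le C\le N^*,\qquad \epsilon=\max_{i\in\mathcal B\cup\{0\}}\frac{13n\sum_{j\ge i}k_j}{P_i}.$$

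### D. Two Examples

*1) Softmax Regression.* With $n+1$ classes, only the $n$ logit differences matter. The Bayes actions give the target

$$A_{\nu y}=\log\frac{P(y\mid\mathbf x_\nu)}{P(n+1\mid\mathbf x_\nu)},\qquad y=1,\dots,n.$$

By Theorem 2, the training loss reaches the conditional entropy for a positive-measure set of inputs and conditional distributions if and only if $N\le N^*$. If $k_m<n$, the term $i=m$ of (7) equals $k_m+1$, and Lemma 2 gives $C=N^*=k_m+1$. This is the familiar softmax bottleneck [20]. The other terms of (7) describe narrow layers that are followed by nonlinear ones.

*2) Minimum Mean-square Estimation.* Here the rows of $\mathbf A$ are conditional means. The network with widths

$$(64,\,512,\,512,\,512,\,512,\,8,\,128,\,64)$$

has $834{,}760$ parameters, so parameter counting allows $13{,}043$ samples. The true threshold is

$$N^*=\lfloor(9408-72)/56\rfloor=166.$$

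Next, let a layer of width $k$, with $2\le k<n$, have $p+1$ hidden layers of width $w$ before it and $q+1\ge2$ after it. As $w\to\infty$ with everything else fixed, Theorem 4 gives

$$C=(1+o(1))\,w^2\min\Big\{\frac{p+q}{n},\ \frac{q}{n-k}\Big\}.$$

To leading order, deepening the encoder stops increasing the capacity once $p/q\ge k/(n-k)$.

## IV. Conclusion

We have found the exact generic Jacobian rank and local capacity of deep feedforward networks with vector outputs, and the exact capacity of sine networks. For the non-periodic activation functions, we have determined $C$ to leading order only when $\epsilon$ is small or $k_m<n$. The remaining architectures, the ReLU activation function, and bounds on the size of the weights are left open.

## References

[1] T. M. Cover, "Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition," *IEEE Trans. Electron. Comput.*, 1965.

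[2] E. B. Baum, "On the capabilities of multilayer perceptrons," *J. Complexity*, 1988.

[3] L. Madden, "Interpolation with deep neural networks with non-polynomial activations: necessary and sufficient numbers of neurons," arXiv:2405.13738, 2024.

[4] M. K. C. Shisher, T. Z. Ornee, and Y. Sun, "A local geometric interpretation of feature extraction in deep feedforward neural networks," arXiv:2202.04632, 2022.

[5] G.-B. Huang, "Learning capability and storage capacity of two-hidden-layer feedforward networks," *IEEE Trans. Neural Netw.*, 2003.

[6] C. Yun, S. Sra, and A. Jadbabaie, "Small ReLU networks are powerful memorizers: a tight analysis of memorization capacity," *NeurIPS*, 2019.

[7] S. Bubeck, R. Eldan, Y. T. Lee, and D. Mikulincer, "Network size and size of the weights in memorization with two-layers neural networks," *NeurIPS*, 2020.

[8] R. Vershynin, "Memory capacity of neural networks with threshold and ReLU activations," arXiv:2001.06938, 2020.

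[9] L. Madden and C. Thrampoulidis, "Memory capacity of two layer neural networks with smooth activations," arXiv:2308.02001, 2023.

[10] A. Montanari and Y. Zhong, "The interpolation phase transition in neural networks: memorization and generalization under lazy training," *Ann. Statist.*, 2022.

[11] S. Bombari, M. H. Amani, and M. Mondelli, "Memorization and optimization in deep neural networks with minimum over-parameterization," *NeurIPS*, 2022.

[12] M. Trager, K. Kohn, and J. Bruna, "Pure and spurious critical points: a geometric study of linear networks," *ICLR*, 2020.

[13] S. P. Singh, G. Bachmann, and T. Hofmann, "Analytic insights into structure and rank of neural network Hessian maps," *NeurIPS*, 2021.

[14] P. Baldi and R. Vershynin, "The capacity of feedforward neural networks," *Neural Networks*, 2019.

[15] J. Kileel, M. Trager, and J. Bruna, "On the expressive power of deep polynomial neural networks," *NeurIPS*, 2019.

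[16] C. Fefferman, "Reconstructing a neural net from its output," *Rev. Mat. Iberoamericana*, 1994.

[17] J. Ax, "On Schanuel's conjectures," *Ann. of Math.*, 1971.

[18] M. Leshno, V. Y. Lin, A. Pinkus, and S. Schocken, "Multilayer feedforward networks with a nonpolynomial activation function can approximate any function," *Neural Networks*, 1993.

[19] P. Kidger and T. Lyons, "Universal approximation with deep narrow networks," *COLT*, 2020.

[20] Z. Yang, Z. Dai, R. Salakhutdinov, and W. W. Cohen, "Breaking the softmax bottleneck: a high-rank RNN language model," *ICLR*, 2018.

[21] E. R. Kolchin, "Algebraic groups and algebraic dependence," *Amer. J. Math.*, 1968.

[22] M. Rosenlicht, "Integration in finite terms," *Amer. Math. Monthly*, 1972.

[23] M. Rosenlicht, "On Liouville's theory of elementary functions," *Pacific J. Math.*, 1976.

## Appendix A: Proof of Lemma 1

Property (a) is clear for tanh and sine.

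For (b), we use the Kolchin–Ostrowski theorem [21]. Let $\mathbb M\subseteq\mathbb M'$ be differential fields that both have constant field $\mathbb C$. If elements of $\mathbb M'$ with derivatives in $\mathbb M$ are algebraically dependent over $\mathbb M$, then a nontrivial $\mathbb C$-linear combination of them lies in $\mathbb M$.

For softplus, put $u_e=\exp(z_et)$ and $g_e=\log(1+u_e)$. For GELU, put $u_e=\Phi'(z_et)$ and $g_e=\Phi(z_et)$. In both cases, $t,u_e,g_e$ generate the same field as the functions in (b). Distinct monomials in the $u_e$ are exponentials with distinct rates, so $t,u_1,\dots,u_r$ are algebraically independent. Also, $g_e'\in\mathbb M=\mathbb C(t,u_1,\dots,u_r)$. It therefore suffices to show that $\sum_e\alpha_eg_e=g\in\mathbb M$ forces every $\alpha_e$ to vanish.

For softplus, $g'=\sum_e\alpha_ez_eu_e/(1+u_e)$. Only the $e$-th term has a pole at $t=\pi\sqrt{-1}/z_e$, and its residue is $\alpha_e$. The derivative of the meromorphic function $g$ has zero residues, so $\alpha_e=0$.

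For GELU, $g'=\sum_e\alpha_ez_eu_e$. The derivation $u_e\,\partial/\partial u_e$ of $\mathbb M$ commutes with $d/dt$. Hence $\alpha_ez_eu_e=(u_e\,\partial g/\partial u_e)'$. The Gaussian density has no elementary antiderivative [22], so $\alpha_e=0$. ∎

## Appendix B: Proof of Lemma 2

Let $\mathbb F$ be the field of fractions of the complex-valued real-analytic functions of $(\mathbf X,\theta)$. The rank of a matrix over $\mathbb F$ equals its rank at almost every point, so we may work over $\mathbb F$.

We index the entries of $N\times k$ matrices by $e=(\nu,j)$. The unit matrices are $\mathbf E_e$, and $\langle\mathbf\Lambda,\mathbf V\rangle=\sum_e\Lambda_eV_e$.

Let $\mathbb L\subseteq\mathbb F$ be the field generated by the entries of $(\mathbf W^{(i)},\mathbf b^{(i)})$ and by all analytic functions of $\mathbf X$ and the parameters of layers $1,\dots,i-1$. By (1), $\mathcal S$ has a basis with entries in $\mathbb L$. Because of the biases, $\mathcal S$ contains every matrix $\mathbf 1\boldsymbol\beta^{\mathrm T}$.

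*Step 1: Independent variables.* In case (a), put $u_e=\exp(cZ_e)$. We claim that the following entries are algebraically independent over $\mathbb L$:

- in case (a), those of $\mathbf u,\mathbf W,\mathbf b$;
- in case (b), those of $\mathbf F,\mathbf D,\mathbf W,\mathbf b$.

First, the entries of $\mathbf Z$ are incommensurable almost everywhere. To see this, let $p\in\{1,2\}$ and let $\mathbf T$ be a rational matrix with $T_{\nu j}\neq0$. Set the parameters of all neurons of layer $i$ except neuron $j$ to zero. Choose the remaining parameters so that $Z_{\nu j}$ is a non-constant function of $\mathbf x_\nu$. No other row depends on $\mathbf x_\nu$, so $\sum_eT_eZ_e^p$ is not identically zero. There are only countably many such analytic functions.

Now suppose that there is a polynomial relation. We may omit $\mathbf W$ and $\mathbf b$, since they are coordinates on which the other quantities do not depend. After clearing denominators, the coefficients are analytic functions that are polynomial in $(\mathbf W^{(i)},\mathbf b^{(i)})$. Choose a point where some coefficient is nonzero and the values $z_e$ of $Z_e$ are incommensurable. Multiply $(\mathbf W^{(i)},\mathbf b^{(i)})$ by a variable $t$.

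In case (b), this gives a nonzero polynomial relation among $t$, $h(z_et)$, $h'(z_et)$, contrary to Assumption 1. In case (a), it gives one among $t$ and the $\exp(cz_et)$, which is impossible because the $z_e$ are linearly independent over $\mathbb Q$. This proves the claim.

In particular, the entries of $\mathbf F$ are algebraically independent, which gives the rank of $[\mathbf 1,\mathbf F]$.

Let $\mathbb E$ be the field generated over $\mathbb L$ by the independent entries above. Both $\mathcal S$ and $\mathcal K$ are defined over $\mathbb E$. A derivation of $\mathbb E$ that vanishes on $\mathbb L$ can be prescribed freely on these generators. Applied entrywise, it preserves $\mathcal S$ and $\mathcal S^\perp$, because they have bases over $\mathbb L$.

*Step 2: Symmetry.* Let $\mathcal T$ be the space of rational matrices orthogonal to $\mathcal S\cap\mathcal K$.

Permuting the samples is a linear change of $(\mathbf X,\theta)$. So is permuting the neurons of layer $i$ together with their incoming and outgoing parameters. In case (a), we also allow negating all incoming and outgoing parameters of one neuron. Each of these changes induces an automorphism $\sigma$ of $\mathbb F$ with

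$$\sigma\mathbf Z=\mathbf\Pi\mathbf Z\mathbf\Sigma,\quad\sigma\mathbf F=\mathbf\Pi\mathbf F\mathbf\Sigma,\quad\sigma\mathbf D=\mathbf\Pi\mathbf D|\mathbf\Sigma|,\quad\sigma\mathbf W=\mathbf\Sigma^{\mathrm T}\mathbf W,$$

where $\mathbf\Pi$ is a permutation matrix and $\mathbf\Sigma$ is a signed permutation matrix. Hence $\sigma(\mathcal S\cap\mathcal K)=\mathbf\Pi(\mathcal S\cap\mathcal K)\mathbf\Sigma$. Since $\sigma$ fixes $\mathbb Q$, the space $\mathcal T$ is invariant under permutations of rows and of columns. In case (a), it is also invariant under negating a column.

Assume from now on that $\mathcal S\cap\mathcal K\ne\{\mathbf 0\}$, and take all spaces over $\mathbb E$. No $\mathbf E_e$ lies in $\mathcal T$, since otherwise all of them would. Thus

$$\text{for each }e\text{, some }\mathbf V\in\mathcal S\cap\mathcal K\text{ has }V_e\ne0.\tag{9}$$

We must show that $\mathcal S+\mathcal K$ is the whole space.

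*Step 3: Case (b).* Take $\mathbf V$ from (9). The derivation $\partial=\partial/\partial D_e$ vanishes on $\mathbf F$ and $\mathbf W$, so it preserves $\mathcal C$. Applying it to $(\mathbf D\circ\mathbf V)\mathbf W\in\mathcal C$ gives

$$(V_e/D_e)\,\mathbf E_e+\partial\mathbf V\in\mathcal K.$$

Since $\partial\mathbf V\in\mathcal S$, we get $\mathbf E_e\in\mathcal S+\mathcal K$ for every $e$. This settles case (b).

*Step 4: A rational relation in case (a).* Suppose that $\mathcal S+\mathcal K$ is a proper subspace. For a derivation $\partial$ of $\mathbb E$ vanishing on $\mathbb L$, define the matrix $\mathbf V(\partial)$ by $V(\partial)_e=\partial u_e/(cu_e)$. Then $\partial\mathbf F=\mathbf D\circ\mathbf V(\partial)$, and

$$\mathbf V([\partial,\partial'])=\partial\mathbf V(\partial')-\partial'\mathbf V(\partial).\tag{10}$$

Put $\mathbf Y=\mathbf F\mathbf W+\mathbf 1\mathbf b^{\mathrm T}$. By (2), $\mathcal K=\{\mathbf V(\partial):\partial\mathbf Y=\mathbf 0\}$.

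Let $\Delta$ be the set of such derivations with $\partial\mathbf Y=\mathbf 0$ and $\mathbf V(\partial)\in\mathcal S$, so that $\mathbf V(\Delta)=\mathcal S\cap\mathcal K$. Let $\mathbb E_0\subseteq\mathbb E$ be the subfield annihilated by $\Delta$. It contains $\mathbb L$ and the entries of $\mathbf Y$. Let $\Delta'\supseteq\Delta$ be the set of all derivations of $\mathbb E$ vanishing on $\mathbb E_0$. Define

$$\mathcal N=\{\mathbf\Lambda\in\mathcal S^\perp:\langle\mathbf\Lambda,\mathbf V(\partial')\rangle=0\text{ for all }\partial'\in\Delta'\}.$$

Since $\mathbf V(\Delta')\subseteq\mathcal K$, the space $\mathcal N$ contains $(\mathcal S+\mathcal K)^\perp\neq\{\mathbf 0\}$.

Let $\mathbf\Lambda\in\mathcal N$, $\partial\in\Delta$, and $\partial'\in\Delta'$. Differentiating $\langle\mathbf\Lambda,\mathbf V(\partial')\rangle=0$ and using (10), we obtain

$$\langle\partial\mathbf\Lambda,\mathbf V(\partial')\rangle=-\langle\mathbf\Lambda,\mathbf V([\partial,\partial'])\rangle-\langle\mathbf\Lambda,\partial'\mathbf V(\partial)\rangle=0,$$

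because $[\partial,\partial']\in\Delta'$ and $\partial'\mathbf V(\partial)\in\mathcal S$. Thus $\Delta$ preserves $\mathcal N$.

Now let $\mathbf\Lambda$ be a member of the reduced echelon basis of $\mathcal N$. For $\partial\in\Delta$, the element $\partial\mathbf\Lambda\in\mathcal N$ vanishes at every pivot position, so it is zero. Hence $\mathbf\Lambda$ has entries in $\mathbb E_0$. Write $\mathbf\Lambda=\sum_s\gamma_s\mathbf T_s$, where the $\mathbf T_s$ are nonzero integer matrices and the $\gamma_s\in\mathbb E_0$ are linearly independent over $\mathbb Q$. With $v_s=\prod_eu_e^{(\mathbf T_s)_e}$, we have

$$\sum_s\gamma_s\frac{\partial'v_s}{v_s}=0\quad\text{for all }\partial'\in\Delta'.\tag{11}$$

We use the following lemma of Ax [17], in the form of [23, Proposition 4]. Let $\mathbb E_0\subseteq\mathbb E$ be fields of characteristic zero, let $v_s\in\mathbb E$ be nonzero, and let $\gamma_s\in\mathbb E_0$ be linearly independent over $\mathbb Q$. If $\sum_s\gamma_s\,dv_s/v_s=0$ in the space of differentials $\Omega_{\mathbb E/\mathbb E_0}$, then every $v_s$ is algebraic over $\mathbb E_0$.

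Since $\Delta'$ is the dual of $\Omega_{\mathbb E/\mathbb E_0}$, equation (11) is exactly this hypothesis. Hence $\Delta$ annihilates $v_1$, which means that $\mathbf T_1\in\mathcal T$. Moreover, $\mathbf\Lambda$ is orthogonal to every $\mathbf 1\boldsymbol\beta^{\mathrm T}$, so its columns sum to zero. The same is then true of $\mathbf T_1$.

*Step 5: Conclusion in case (a).* Using the sign changes of Step 2, we isolate one nonzero column of $\mathbf T_1$ inside $\mathcal T$. This column is not constant. Swapping two unequal entries and subtracting shows that some $\mathbf E_{\nu j}-\mathbf E_{\nu'j}$ lies in $\mathcal T$. By permutation invariance, all such matrices do. Therefore every element of $\mathcal S\cap\mathcal K$ has the form $\mathbf 1\boldsymbol\beta^{\mathrm T}$, with

$$\mathbf D\,\mathrm{Diag}(\boldsymbol\beta)\,\mathbf W\in\mathcal C.\tag{12}$$

The functions $1,h,h'$ are linearly independent, since $h$ is odd and not linear. The entries of $\mathbf u$ are independent variables, so $[\mathbf 1,\mathbf F,\mathbf D]$ has rank $\min\{N,2k+1\}$.

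If $N\ge2k+1$, then (12) forces $\mathrm{Diag}(\boldsymbol\beta)\mathbf W=\mathbf 0$. Thus $\boldsymbol\beta=\mathbf 0$, which contradicts (9).

If $N<2k+1$, fix $j$ and use (9) to choose $\boldsymbol\beta$ with $\beta_j\ne0$. Applying $\partial=\partial/\partial W_{jl}$ to (12) gives

$$\beta_j\mathbf d_j\mathbf e_l^{\mathrm T}+\mathbf D\,\mathrm{Diag}(\partial\boldsymbol\beta)\,\mathbf W\in\mathcal C,$$

where $\mathbf d_j$ is column $j$ of $\mathbf D$. Hence every $\mathbf d_j\mathbf e_l^{\mathrm T}$ lies in $(\mathbf D\circ\mathcal S)\mathbf W+\mathcal C$. Since $[\mathbf 1,\mathbf F,\mathbf D]$ has rank $N$, that space contains all $N\times k'$ matrices. By (2), $\mathcal S+\mathcal K$ is then the whole space, contrary to the supposition of Step 4. ∎

## Appendix C: Proof of Theorem 1

Let $i\ge1$. By the chain rule, the partial derivatives of $\mathbf Z^{(i+1)}$ span $(\mathbf D\circ\mathcal S)\mathbf W+\mathcal C$. At almost every point, $\dim\mathcal C=k'\min\{N,k+1\}$, the matrix $\mathbf D$ has no zero entry, and $\mathbf W$ has full rank. The map

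$$\mathbf V\mapsto(\mathbf D\circ\mathbf V)\mathbf W\bmod\mathcal C$$

therefore has rank $\min\{k,k'\}(N-k-1)_+$. Its kernel is $\mathcal K$. By (3), its restriction to $\mathcal S$ is either injective or has the same image as the whole map. Hence

$$R_{i+1}=k'\min\{N,k+1\}+\min\big\{R_i,\ \min\{k,k'\}(N-k-1)_+\big\}.$$

This also holds for $i=0$, since $R_1=k_1\min\{N,d+1\}$.

If $N\le k+1$, both this expression and (5) equal $Nk'$. If $N>k+1$, they agree by (4). Iterating (5) gives (6). ∎

## Appendix D: Proof of Theorem 2

Put $G_i=Nk_i+P_i$, so that $G_{m+1}=Nn$. The condition $N\le N^*$ says that

$$P_0\ge Nn\quad\text{and}\quad G_i-k_i(k_i+1)\ge Nn\ \text{ for all }i\in\mathcal B.\tag{13}$$

By (4),

$$\delta_i+P_{i+1}=\begin{cases}G_i-k_i(k_i+1),&\text{if }k_i<k_{i+1}\text{ and }N>k_i+1,\\ G_{i+1},&\text{otherwise.}\end{cases}\tag{14}$$

Also by (4), $\delta_i+P_{i+1}\le G_i-k_i(k_i+1)$ whenever $k_i<k_{i+1}$. Thus $R_{m+1}=Nn$ implies (13).

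Conversely, assume (13). For each hidden layer $i\notin\mathcal B$, there is a $j>i$ with $k_j\le k_i$, and then $G_i\ge G_j$. Downward induction gives $G_i\ge Nn$ for all $i\ge1$. This handles the second case of (14). In the first case:

- if $i\in\mathcal B$, the value is at least $Nn$ by (13);
- if $i\ge1$ and $i\notin\mathcal B$, it is at least $Nk_i+P_{i+1}\ge G_j\ge Nn$, with $j$ as above;
- if $i=0$, it is at least $P_0\ge Nn$.

By (6), $R_{m+1}=Nn$. ∎

## Appendix E: Proof of Theorem 3

Here and in Appendix F we use the following fact.

**Lemma 3.** Let $\Psi_l$ be continuous maps that converge uniformly to the identity on a closed ball centered at $\mathbf A$. Then $\mathbf A$ is a value of $\Psi_l$ for all large $l$.

*Proof.* Apply Brouwer's fixed point theorem to $\mathbf A'\mapsto\mathbf A+\mathbf A'-\Psi_l(\mathbf A')$. ∎

Let $N\le N^*$. Write $\mathbf Z(\vartheta)$ for $\mathbf Z^{(m)}$ as a function of the parameters $\vartheta$ of the hidden layers. Let $\mathbf U$ collect the biases and weights of the output layer.

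By Theorem 2 and Step 1 of Appendix B, for almost every $\mathbf X$ there is a point $(\vartheta_0,\mathbf U_0)$ where the output has Jacobian rank $Nn$ and $\mathbf Z_0=\mathbf Z(\vartheta_0)$ has incommensurable entries. Fix such an $\mathbf X$ and such a point. Let $\mathbf J_0$ be the derivative of $\mathbf Z$ at $\vartheta_0$.

For $\mathbf H\in\mathbb R^{N\times k_m}$, define $\Gamma(\mathbf H,\mathbf U)=[\mathbf 1,\sin\mathbf H]\,\mathbf U$. Call $(\mathbf H,\mathbf U)$ *good* if the map

$$(\xi,\mathbf U')\mapsto\Gamma(\mathbf H+\mathbf J_0\xi,\mathbf U')\tag{15}$$

is a submersion at $(0,\mathbf U)$. The pair $(\mathbf Z_0,\mathbf U_0)$ is good. By analyticity, almost every pair is good.

We claim that $\mathbf A=\Gamma(\mathbf H,\mathbf U)$ is attainable for every good pair. By Kronecker's theorem, there are $t_l\to\infty$ with $t_l\mathbf Z_0\to\mathbf H$ modulo $2\pi$. The network realizes the pre-activation $t_l\mathbf Z(\vartheta_0+\xi/t_l)$ by scaling the parameters of layer $m$. Modulo $2\pi$, this converges to $\mathbf H+\mathbf J_0\xi$, locally uniformly in $\xi$. Thus (15) is a locally uniform limit of network outputs. It has a continuous right inverse near $\mathbf A$, so Lemma 3 proves the claim.

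It remains to show that good pairs produce almost every target. By (7), either $k_m\ge n$ or $N\le k_m+1$. Hence every target factors as $[\mathbf 1,\mathbf F]\mathbf U$, and $\mathbf F$ can be rescaled to have entries in $[-1,1]$. So $\Gamma$ is surjective. By Sard's theorem, almost every target is the image of a regular point of $\Gamma$.

Cover the regular points by countably many coordinate boxes on which $\Gamma$ is a projection. By Fubini's theorem, almost every point in the image of a box has a good preimage. Hence $C\ge N^*$. The reverse inequality follows from Theorem 2. ∎

## Appendix F: Proof of Theorem 4

The upper bound follows from Theorem 2. For the lower bound, say that a map *costs $M$ neurons* if it is a locally uniform limit of networks with one hidden layer of width $M$ and an affine output. The scalar identity costs one neuron, by a difference quotient.

**Lemma 4.** For $M\ge3$ and each activation function of Theorem 4, the following map costs $M$ neurons:

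$$(\xi,v_1,\dots,v_{M-2})\mapsto\Big(\xi,\xi^2,\dots,\xi^{M-1},\ \sum_{j=1}^{M-2}\xi^jv_j\Big).\tag{16}$$

*Proof.* Write $h_j$ for the $j$-th derivative of $h$. For $j\ge2$, $h_j$ has finitely many real zeros and tends to $0$ at $+\infty$. By Rolle's theorem, every zero of $h_j$ is followed by a larger zero of $h_{j+1}$. Also, $h_3$ has a nonnegative zero, and $h_1>0$ on $[0,\infty)$. Hence $h_M$ has a largest zero $b\ge0$, and $h_j(b)\ne0$ for $1\le j<M$.

Consider

$$\psi(\tau)=h\Big(b+\tau\xi+\eta\sum_{j=1}^{M-2}\frac{j!\,\tau^{M-j}}{h_{j+1}(b)}\,v_j\Big).$$

The values $\psi(\tau),\psi(2\tau),\dots,\psi(M\tau)$ are $M$ neurons, and $\psi(0)$ is a constant. As $\tau\to0$, their finite differences give the Taylor coefficients $\psi_1,\dots,\psi_M$ of $\psi$ at $0$, locally uniformly in $(\xi,v)$. Since $h_M(b)=0$,

$$\psi_r=\frac{h_r(b)}{r!}\xi^r+O(\eta)\quad(r<M),\qquad\psi_M=\eta\sum_{j=1}^{M-2}\xi^jv_j+O(\eta^2).$$

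Rescaling and letting $\eta\to0$ gives (16). ∎

We call (16) a *block* with scalar $\xi$ and $M-2$ *slots*. Let $N\ge1$ be at most the left side of (8). We first build an ideal network from blocks, identities, and ordinary neurons. Its values are functions of a sample's input $\mathbf x$ and target $\mathbf a$.

Each output is accumulated in a register as a linear combination of $N$ monomials. The outputs are filled in order, and an output is *complete* once it has received $N$ monomials. Up to layer $i$, only the first

$$c_i=\min_{i\le j\le m+1}k_j$$

outputs may receive monomials.

*Step 1: Registers.* Each layer passes on the registers that have been started, using one identity for each. It also keeps an index $s$. Until output 1 is complete, $s$ is the first coordinate of $\mathbf x$ and takes one more identity. Afterwards, $s$ is register 1 itself, whose value will be the first coordinate of $\mathbf a$. Layer $i$ therefore needs at most $\max\{2,c_i\}\le\min\{k_i,2n\}$ identities.

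*Step 2: Wide layers.* Call layer $i$ *wide* if $k_i>6n$, and put $\ell_i=k_i-5n$. A wide layer supplies $n$ scalars and $\ell_i$ features to the next layer.

If the input layer is wide, these are distinct coordinates of $\mathbf x$ other than the first. In a wide hidden layer, the scalars are $n$ ordinary neurons $h(ts)$. Its features depend on the previous layer:

- If layer $i-1$ is not wide, they are $\ell_i$ further neurons $h(ts)$.
- If layer $i-1$ is wide, then layer $i$ contains at most $n$ blocks with $\ell_i$ slots in total. Each block uses its own scalar from layer $i-1$. The features are $\ell_i$ of the powers produced by the blocks.

The cost is at most $2n+n+(\ell_i+2n)=k_i$ neurons.

Every ordinary neuron gets its own multiplier $t$, and the multipliers are chosen incommensurable. By Lemma 1, the functions $h(ts)$ and the input coordinates other than the first are then algebraically independent as functions of $(\mathbf x,\mathbf a)$.

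Each block adds its last output to one register, and each $v_j$ is a freely chosen linear combination of the features of layer $i-1$. A slot thus offers $\ell_{i-1}$ monomials $\xi^jf$, one for each feature $f$. All of these monomials are distinct, since the most recently used scalar in a monomial identifies its block. Hence they are linearly independent.

*Step 3: Counting.* Assign the slots greedily to the first incomplete output that is allowed. Leftover slots are attached to one block, and unused monomials get coefficient zero. Let $B_i$ be the number of monomials used up to layer $i$, with $B_0=0$. At most $n$ slots of a layer are only partly used, so

$$B_i\ge\min\{B_{i-1}+(k_{i-1}-6n)_+(k_i-6n)_+,\ c_iN\}.$$

It follows that

$$B_m\ge\min\Big\{Q_0,\ \min_{1\le i\le m}(c_iN+Q_i)\Big\}.$$

For each $i$, either $c_i=n$, or $c_i=k_j$ for a bottleneck $j\ge i$. In the latter case $c_iN+Q_i\ge k_jN+Q_j\ge nN$, by the choice of $N$. Also $Q_0\ge nN$. Hence all $n$ outputs are completed.

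*Step 4: Exact memorization.* The $N$ monomials of each output are linearly independent analytic functions. For almost every $(\mathbf X,\mathbf A)$, their $N\times N$ matrix of values on the samples is therefore invertible. It stays invertible for all targets $\mathbf A'$ in a small closed ball around $\mathbf A$.

The monomials of output 1 depend only on $\mathbf x$, so we solve for its coefficients first. The index $s$ then has the value stated in Step 1, and we solve for the other outputs. This gives coefficients, continuous in $\mathbf A'$, with which the ideal network outputs $\mathbf A'$.

Finally, replace the blocks and identities by their approximating networks, and merge consecutive affine maps. The result has the architecture (1). By compactness, its output converges to $\mathbf A'$ uniformly on the ball. By Lemma 3, some such network outputs exactly $\mathbf A$. ∎
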